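# How often weak regularization can switch the optimal linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the best continuous-depth linear network for a fixed linear target changes as the weight decay $\lambda$ is turned off. Taghvaei, Kim and Mehta reduced the critical points of this problem to a characteristic equation and followed its solutions by continuation in $\lambda$. We determine how many continuous branches may be needed to follow the global minimizer.

For white inputs, unit depth, large even width $d$ and any ratio $\beta>1$, we construct an open set of targets, arbitrarily close to $-\frac12I$, on which one optimal weight traces a square wave in $\log\lambda$. Starting from a prescribed, sufficiently small $\lambda$, each division of $\lambda$ by $\beta$ switches this weight between approximately $+\pi$ and $-\pi$. This happens $2^{\Omega(d^2)}$ times in a row. Conversely, for every nonsingular input covariance and almost every target, the minimizer is unique and continuous outside at most $2^{O(d^2)}$ values of $\lambda$.

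The lower bound is a worst-case statement about a very small open set. Its proof combines an inequality for the geodesic distance on the general linear group with a binary counter that has $\Omega(d^2)$ digits.

## 1 Introduction

The subject of this paper is the dependence of an optimal linear network on its regularization parameter. We work in the continuous-depth model of Taghvaei, Kim and Mehta [1], whose Euler discretization is the linear residual network of Hardt and Ma [2].

**Problem:** An input $X_0\in\mathbb R^d$ has second moment $\Sigma$. The output to be learned is $RX_0$ plus independent centered noise, where the target $R$ lies in the space $M_d$ of real $d\times d$ matrices. The noise adds a constant to the loss and is omitted. Inputs are *white* if $\Sigma=I$.

**Network and cost:** The network is $\dot X_t=A_tX_t$, with weights $A\in L^2([0,1];M_d)$. A general depth $T$ reduces to this case by rescaling the weights and replacing $\lambda$ with $\lambda/T$. Write $F$ for the end-to-end map $X_0\mapsto X_1$ and $\|\cdot\|$ for the Frobenius norm. The cost is

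$$\mathsf J_\lambda[A]=\frac\lambda2\int_0^1\|A_t\|^2\,dt+\frac12\operatorname{tr}\big((F-R)\Sigma(F-R)^\top\big).\tag{1}$$

By [1, Proposition 2], the critical points for $\lambda>0$ are the weights

$$A_t=e^{2t\Omega}Ce^{-2t\Omega},\qquad \Omega=\tfrac12(C-C^\top),\tag{2}$$

where $C$ solves the characteristic equation

$$\lambda C=F^\top(R-F)\Sigma,\qquad F=\operatorname{Exp}(C):=e^{2\Omega}e^{C^\top}.\tag{3}$$

The results of [1] suggest a simple picture of the limit $\lambda\downarrow0$, called there the $[\lambda=0^+]$ problem. A positive scalar target has at most three critical points. For white inputs and a normal target satisfying a spectral condition (P1), each logarithm of $R$ extends to a continuous branch of solutions. In the planar rotation example, the branch of the principal logarithm is the cheapest of those computed. We ask how much of this picture survives for general matrices.

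For networks without skip connections, weight decay is known to cause first-order transitions [3]. With white inputs that problem splits along the singular directions of the target, and each direction contributes at most one jump [4, 5, 6]. There are therefore at most $d$ jumps. Exponentially complicated regularization paths are known for the Lasso [7] and for support vector machines [8], where the problems are convex and one counts the bends of a continuous path. Exponentially many breakpoints also occur in parametric integer programming [9].

This paper shows that the worst-case number of jumps for (1) is $2^{\Theta(d^2)}$ at large even widths, and that the jumps can be spaced as widely as one likes. Section 2 proves a lower bound on the geodesic distance (Proposition 1) and uses it to find the limiting cost near $R=-rI$ (Proposition 3). Section 3 constructs nearly scalar targets, with white inputs, whose optimal weights switch along a prescribed geometric sequence of $2^{\Omega(d^2)}$ values of $\lambda$ (Theorem 1). The example persists at large finite depth (Corollary 1). Theorem 2 gives the matching upper bound. Full proofs are in the Appendix.

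## 2 Geodesic formulation and the limiting cost

**Definition 1.** For $F$ in the group $GL^+$ of matrices with positive determinant, let $\rho(F)^2$ be the least value of $\int_0^1\|A_t\|^2dt$ over weights with end-to-end map $F$. The *reduced cost* is

$$V_\lambda(F)=\frac\lambda2\rho(F)^2+\frac12\operatorname{tr}\big((F-R)\Sigma(F-R)^\top\big).$$

The function $\rho$ is the distance from $I$ in a complete right-invariant Riemannian metric. Its geodesics from $I$ are $t\mapsto\operatorname{Exp}(tC)$; see [10, 11] for the equivalent left-invariant version. By the Hopf–Rinow theorem, $\rho$ has compact sublevel sets and minimizers exist.

A global minimizer of $\mathsf J_\lambda$ gives a global minimizer of $V_\lambda$. A local minimizer of $V_\lambda$, realized by a shortest geodesic, gives a local minimizer of $\mathsf J_\lambda$, because $F$ depends continuously on $A\in L^2$.

No closed form for $\rho$ is known [12]. The following bound will take its place.

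**Proposition 1.** *Let $G=Qe^S\in GL^+$, with $Q$ orthogonal and $S$ symmetric. Let $\vartheta_1,\dots,\vartheta_d\in[0,\pi]$ be the absolute values of the arguments of the eigenvalues of $Q$. For every $\omega\in(0,\pi)$,*

$$\rho(G)^2\ \ge\ \sum_{j=1}^d(2\omega\vartheta_j-\omega^2)+\omega\cot\omega\,\|S\|^2.\tag{4}$$

The limit $\omega\downarrow0$ recovers the known inequality $\rho(G)\ge\|S\|$ of [12]. We need $\omega$ near $\pi$. The proof is in Appendix 5.1.

**Assumption:** In the rest of this section, $\Sigma=I$, $d$ is even and $0<r<1$.

Let

$$\mathcal Z=\{Z\in M_d:\ Z^\top=-Z,\ Z^2=-I\}$$

be the set of orthogonal complex structures. Classically, it parametrizes the shortest paths from $I$ to $-I$ inside the orthogonal group [13, §24].

For $R=-rI$ and $Z\in\mathcal Z$, the matrix $C=aI+\theta Z$ solves (3) exactly when

$$re^a\sin\theta=\lambda\theta,\qquad e^{2a}+re^a\cos\theta=-\lambda a.\tag{5}$$

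The implicit function theorem gives an analytic solution $(a,\theta)=(a(\lambda),\theta(\lambda))$ starting at $(\log r,\pi)$. It satisfies $\pi-\theta=\pi r^{-2}\lambda+O(\lambda^2)$. We use the coordinates

$$F_\lambda(Y)=e^a(\cos\theta\,I+\sin\theta\,Y),\qquad Y\in M_d.$$

**Proposition 2.** *There is $\lambda_0=\lambda_0(d,r)>0$ such that, for $R=-rI$ and $0<\lambda\le\lambda_0$, the global minimizers of $V_\lambda$ are exactly the matrices $F_\lambda(Z)$ with $Z\in\mathcal Z$.*

The proof, in Appendix 5.2, applies (4) with two values of $\omega$.

A perturbation of the target breaks the tie among these minimizers. To describe its effect we use a version of $\Gamma$-convergence [17] with a parameter.

**Definition 2.** Fix a compact interval $\Lambda\subset(0,\infty)$. A *family* is a collection of functions $f_\lambda:M_d\to(-\infty,\infty]$, $\lambda\in\Lambda$. Functions defined on a subset are extended by $+\infty$. Two families are *equivalent* if they differ by a positive factor and an additive constant, both of which may depend on $\lambda$.

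Families $f^\varepsilon$ *converge* to $g$ if the following hold whenever $\varepsilon_\nu\downarrow0$ and $\lambda_\nu\to\lambda$ in $\Lambda$.

* **(G1)** If $f^{\varepsilon_\nu}_{\lambda_\nu}(Y_\nu)$ is bounded above, then $(Y_\nu)$ has a limit point $Y$ with $g_\lambda(Y)\le\limsup f^{\varepsilon_\nu}_{\lambda_\nu}(Y_\nu)$.
* **(G2)** Every $Y$ is the limit of a sequence $(Y_\nu)$ with $\limsup f^{\varepsilon_\nu}_{\lambda_\nu}(Y_\nu)\le g_\lambda(Y)$.

**Proposition 3.** *After decreasing $\lambda_0$, there is a positive continuous function on $(0,\lambda_0]$,*

$$\mu(\lambda)=\mu_0\lambda^2\big(1+O(\lambda)\big),\qquad \mu_0=16\pi r^{-4}\log(1/r),$$

*with the following property. Let $\Lambda\subset(0,\lambda_0]$, let $H$ be symmetric and traceless, and let $K$ be skew-symmetric. For the target*

$$R_\varepsilon=-r(I+\varepsilon H+\varepsilon^2K),$$

*the family $V_\lambda\circ F_\lambda$ is equivalent to one that converges, as $\varepsilon\downarrow0$, to*

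$$\|HZ+ZH\|^2+\mu(\lambda)\langle K,Z\rangle,\qquad Z\in\mathcal Z.\tag{6}$$

The proof is a second-order expansion transversal to the minimizers of Proposition 2. It is given in Appendix 5.3.

## 3 Switching of the global minimizer

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\Sigma=I$, let $d\ge1/c$ be even, and put*

$$N=2^{\lfloor cd\rfloor^2+1}.$$

*Fix $r\in(0,1)$, $\beta>1$ and $\eta\in(0,\frac12)$. For every sufficiently small $\lambda_*>0$ there is a nonempty open set $\mathcal R$ of targets, each within distance $\eta$ of $-rI$ and with distinct non-real eigenvalues, such that the following hold for all $R\in\mathcal R$ and all*

$$\lambda=\lambda_*\beta^{-u},\qquad 0\le u\le N.$$

*(i) Every global minimizer of $\mathsf J_\lambda$ satisfies $\sup_t|(A_t)_{21}-\sigma\pi|<\eta$ for some sign $\sigma\in\{\pm1\}$.*

*(ii) If $j+\eta\le u\le j+1-\eta$ for an integer $j$, this sign is $(-1)^j$.*

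*(iii) $\mathsf J_\lambda$ has at least $N$ local minimizers with distinct end-to-end maps.*

The construction needs on the order of $d^2$ binary digits, together with a readout that multiplies their contributions. Call a function of a square matrix $U$ an *$m$-term quadratic* if it has the form

$$\sum_{k=1}^m\operatorname{tr}(P_kUQ_kU)+\operatorname{tr}(P_{m+1}U)+\text{const}.\tag{7}$$

**Proposition 4.** *There is an absolute constant $m_0$ with the following property. Let $n\ge1$, $q>1$ and $\tau>0$, and put $p=14n+2$ and $N=2^{n^2+1}$. There are an $m_0$-term quadratic $\phi$ and a scalar multiple $\psi(U)$ of one entry of $U$ such that, on the symmetric orthogonal $p\times p$ matrices:*

*(i) $\phi\ge0$, and its zero set is a disjoint union of nonempty compact sets $\mathcal K_0,\dots,\mathcal K_{N-1}$;*

*(ii) on $\mathcal K_j$ one has $U_{11}=(-1)^j$ and $|\psi(U)-q^j|<\tau$.*

The proof, in Appendix 5.4, uses Strassen's observation [14] that one matrix product of size $O(n)$ degenerates to $n^2$ independent scalar products.

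*Proof of Theorem 1 (Sketch).* Take $q=\beta^2$ and minimize $(\psi-s)^2$ over the zero set of $\phi$, with $s$ proportional to $1/\mu(\lambda)$. The minimizer advances from $\mathcal K_j$ to $\mathcal K_{j+1}$ whenever $\lambda$ is divided by $\beta$. A sequence of limits embeds this problem in (6), using a bounded number of copies of $U$. Proposition 3 then transfers it to the network. The complete argument is in Appendix 5.5.

**Remark 1.** These targets satisfy (P1) of [1], which asks that $R$ be non-derogatory and have no eigenvalue in $(-\infty,0]$. They are also arbitrarily close to a normal matrix. Even so, (i) and (ii) show that no continuous branch of minimizers connects two consecutive phases.

Moreover, whatever the solution of the $[\lambda=0^+]$ problem is, the minimizers in one of the last two phases are at $L^2$ distance at least $\pi-\eta$ from it. For $\beta=2$, those phases occur at values of $\lambda$ of size $\lambda_*2^{-2^{\Omega(d^2)}}$.

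**Remark 2.** The jumps in the weights have constant size, but the competing networks all fit the target to within $O(\lambda)$ and have nearly equal costs. No lower bound on the size of $\mathcal R$ is claimed. The constant $c$ is small and has not been optimized.

The same switching occurs in the residual network

$$F=(I+A_L/L)\cdots(I+A_1/L),\qquad\text{with cost}\quad \frac{\lambda}{2L}\sum_{l=1}^L\|A_l\|^2+\frac12\|F-R\|^2.$$

**Corollary 1.** *In the setting of Theorem 1, fix $R\in\mathcal R$. For all sufficiently large $L$, every global minimizer of the depth-$L$ problem has $F_{21}\ne0$ when $0\le u\le N$. The sign of $F_{21}$ is $(-1)^j$ when $j+\eta\le u\le j+1-\eta$.*

The proof is in Appendix 5.6. The next theorem shows that the exponent $d^2$ in Theorem 1 cannot be increased.

**Theorem 2.** *There is an absolute constant $c'$ such that the following hold for every $d\ge1$.*

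*(i) For every $R$ and $\Sigma$, there are at most $2^{c'd^2}$ values of $\lambda>0$ at which two global minimizers have different $L^2$ norms.*

*(ii) If $\Sigma$ is nonsingular, then for almost every $R$ the global minimizer is unique and continuous in $\lambda$ at all other $\lambda>0$.*

*Proof (Sketch).* A global minimizer has rotation frequencies of size $O(\sqrt d)$. In that range, (3) can be written with $O(d^2)$ unknowns and only $O(d)$ transcendental functions, so Khovanskii's theory [15] applies. The complete argument is in Appendix 5.7.

## 4 Conclusion

Following the optimal continuous-depth linear network can require $2^{\Omega(d^2)}$ branches of the characteristic equation at large even widths. For nonsingular $\Sigma$ and almost every target, $2^{O(d^2)}$ branches suffice. The worst case occurs with white inputs, nearly scalar targets and arbitrarily weak regularization, and each phase can last for any prescribed number of decades of $\lambda$. The lower bound at odd widths and the number of switches for a random target are left open.

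## 5 Appendix

**Notation:** $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\|\cdot\|_*$ is the nuclear norm, and $\odot$ is the entrywise product. Given $Z\in\mathcal Z$, put $X_\pm=\frac12(X\mp ZXZ)$. Then $X=X_++X_-$ is the orthogonal decomposition of $X$ into a part that commutes with $Z$ and a part that anticommutes with it. This decomposition preserves symmetry and skew-symmetry.

### 5.1 Proof of Proposition 1

Let $G_t=Q_tP_t$, with $P_t=e^{S_t}$, be the polar decomposition along a shortest geodesic from $I$ to $G$. All these matrices are analytic in $t$. The weights $A=\dot GG^{-1}$ satisfy

$$Q^\top AQ=W+\dot PP^{-1},\qquad W=Q^\top\dot Q=-W^\top.$$

Fix $t$ and work in an orthonormal eigenbasis of $S_t$, with eigenvalues $s_i$. Then $(\dot PP^{-1})_{ij}=\dot P_{ij}e^{-s_j}$. If $M$ denotes the symmetric part of this matrix, its skew part is $\tau\odot M$, where

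$$\tau_{ij}=\tanh\frac{s_i-s_j}2,\qquad \tau_{ij}^2\le\frac{s_i^2+s_j^2}2.$$

Also $M_{ii}=\dot S_{ii}$. Hence the Lipschitz function $y(t)=\|S_t\|$ satisfies, almost everywhere,

$$\dot y^2\le\sum_iM_{ii}^2\le\big\|\tfrac12(A+A^\top)\big\|^2.\tag{8}$$

Choose an orthogonal matrix $O$ with $\langle O,W\rangle=\|W\|_*$. Then

$$\begin{aligned}\|A\|^2&=\|M\|^2+\|W+\tau\odot M\|^2\\&\ge\|M\|^2+2\omega\langle O,W+\tau\odot M\rangle-\omega^2d\\&\ge\sum_iM_{ii}^2-\omega^2\sum_{i\ne j}O_{ij}^2\tau_{ij}^2+2\omega\|W\|_*-\omega^2d\\&\ge\dot y^2-\omega^2y^2+2\omega\|W\|_*-\omega^2d.\end{aligned}$$

The third line completes the square in each off-diagonal $M_{ij}$. The last line uses that the rows and columns of $O$ are unit vectors.

Since $y(0)=0$, integration by parts gives

$$\int_0^1(\dot y^2-\omega^2y^2)\,dt=\omega\cot\omega\;y(1)^2+\int_0^1\big(\dot y-\omega\cot(\omega t)\,y\big)^2dt\ \ge\ \omega\cot\omega\,\|S\|^2.$$

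The analytic unitary family $Q_t$ has analytic eigenvalues $e^{i\varphi_j(t)}$, with $\varphi_j(0)=0$, and analytic orthonormal eigenvectors $v_j(t)$ [18, Chapter II]. We have $i\dot\varphi_j=v_j^*Wv_j$, so $\sum_j|\dot\varphi_j|\le\|W\|_*$. Therefore $\int_0^1\|W\|_*\,dt\ge\sum_j\vartheta_j$. Integrating the lower bound on $\|A\|^2$ proves (4). ∎

### 5.2 Proof of Proposition 2

Implied constants here depend only on $d$ and $r$. Put

$$\delta=\pi-\theta,\qquad\kappa=\frac\theta{\sin\theta},\qquad\gamma=-\theta\cot\theta,\qquad b=-a.$$

As $\lambda\downarrow0$, we have $\delta\asymp\lambda$, $\kappa\sim\gamma\sim\pi/\delta$ and $b\to\log(1/r)>0$. Equations (5) say that $re^a/\lambda=\kappa$ and $e^{2a}/\lambda=\gamma+b$.

Adding $aI$ to the weights shows that

$$\rho(e^aG)^2=\rho(G)^2+2a\log\det G+da^2.$$

Consequently, for a target $R=-r(I+E)$,

$$\lambda^{-1}V_\lambda(e^aG)=\Phi_\lambda(G)+\kappa\langle E,G\rangle+\text{const},\tag{9}$$

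where

$$\Phi_\lambda(G)=\tfrac12\rho(G)^2+\tfrac{\gamma+b}2\|G\|^2+\kappa\operatorname{tr}G-b\log\det G.$$

For $Z\in\mathcal Z$, inequality (4) and the constant weights $\omega Z$ give

$$\rho(e^{\omega Z})^2=\omega^2d\qquad(0<\omega<\pi).\tag{10}$$

In particular, $\Phi_\lambda^0:=\Phi_\lambda(e^{\theta Z})$ does not depend on $Z$.

Let $G=QP$, with $P=e^S$, minimize $\Phi_\lambda$. Then $F=e^aG$ minimizes $V_\lambda$ for $R=-rI$. Comparison with $V_\lambda(R)$ gives $\|C\|=\rho(F)\le\rho(R)$, so $C$ and $F^{-1}$ are bounded. By (3), $F=R+O(\lambda)$, and thus $G=-I+O(\delta)$. Writing $v_j=\vartheta_j-\theta$, we obtain $\|S\|=O(\delta)$ and $|v|=O(\delta)$.

Put $D=\gamma I+\frac\kappa2(Q+Q^\top)$. Direct substitution gives

$$\Phi_\lambda(G)-\Phi^0_\lambda=\tfrac12\big(\rho(G)^2-\theta^2d\big)+\tfrac\gamma2\|P-I\|^2+\operatorname{tr}D+\langle D,P-I\rangle+b\operatorname{tr}\big(\tfrac12(P^2-I)-S\big).$$

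The eigenvalues of $D$ are

$$\kappa(\cos\vartheta_j-\cos\theta)=-\theta v_j+\tfrac\kappa2(1+o(1))v_j^2=O(|v_j|).$$

For small $\lambda$ it follows that

$$\operatorname{tr}D\ge-\theta\sum_jv_j+\tfrac\kappa4|v|^2,\qquad|\langle D,P-I\rangle|\le\tfrac\kappa8|v|^2+O(\delta)\|S\|^2.$$

Both $\|P-I\|^2$ and $\operatorname{tr}(\frac12(P^2-I)-S)$ equal $\|S\|^2+O(\|S\|^3)$. Finally, (4) gives

$$\tfrac12\big(\rho(G)^2-\theta^2d\big)\ge\omega\sum_jv_j-\tfrac d2(\theta-\omega)^2+\tfrac12\omega\cot\omega\,\|S\|^2.$$

Since $G$ is a minimizer, these estimates imply that for $\theta-\delta\le\omega\le\theta$,

$$0\ge\tfrac\kappa8|v|^2+\Big[\tfrac12(\gamma+\omega\cot\omega)+b-O(\delta)-O(\gamma\|S\|)\Big]\|S\|^2-O\big(\delta(\theta-\omega)\big).$$

First take $\omega=\theta-\delta$. Then $\gamma+\omega\cot\omega\ge\gamma/2$, so the bracket is at least $\gamma/4-O(1)$. This yields $\|S\|^2=O(\delta^3)$, and hence $\gamma\|S\|\to0$.

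Now take $\omega=\theta$. The last term vanishes and the bracket is $b-o(1)>0$. Therefore $S=0$ and $v=0$. Thus $G$ is orthogonal with eigenvalues $e^{\pm i\theta}$, which means that $G=e^{\theta Z}$ for some $Z\in\mathcal Z$. All such matrices have the same cost, so all are minimizers. ∎

### 5.3 Proof of Proposition 3

**Transversal coordinates:** The tangent space of $\mathcal Z$ at $Z$ consists of the skew matrices that anticommute with $Z$. This space is invariant under left multiplication by $e^{\theta Z}$. Its orthogonal complement consists of the matrices

$$X=S_1+ZS_2+S_3,$$

where all $S_i$ are symmetric, $S_1$ and $S_2$ commute with $Z$, and $S_3$ anticommutes with $Z$. Call such an $X$ *transversal*. By the inverse function theorem, $(Z,X)\mapsto e^{\theta Z}e^X$ gives coordinates near $\{e^{\theta Z}:Z\in\mathcal Z\}$, uniformly for $\lambda\in\Lambda$.

**Expansion of the distance:** By (10), $e^{\theta Z}$ is an interior point of a shortest geodesic from $I$. It therefore lies outside the cut locus, and $\rho^2$ is smooth near it.

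Let $C(s)$ be the initial velocity of the shortest geodesic to $F=e^{\theta Z}e^{sX}$. Its final weight satisfies $F^\top A_1F^{-\top}=C(s)$. The first variation formula gives

$$\frac d{ds}\,\tfrac12\rho(F)^2=\langle A_1,FXF^{-1}\rangle=\langle C(s),X\rangle.$$

The derivative of $\operatorname{Exp}$ at $\theta Z$ sends a matrix $W$ that commutes with $Z$ to $e^{\theta Z}W$. It sends a symmetric $W$ that anticommutes with $Z$ to

$$e^{2\theta Z}\int_0^1e^{-(1-t)\theta Z}We^{-t\theta Z}dt=\kappa^{-1}e^{2\theta Z}W.$$

Hence $C'(0)=X_++\kappa e^{-\theta Z}S_3$, and

$$\tfrac12\rho(e^{\theta Z}e^X)^2=\tfrac12\theta^2d+\theta\langle Z,X\rangle+\tfrac12\|X_+\|^2-\tfrac\gamma2\|S_3\|^2+O(\|X\|^3).$$

**Expansion of the cost:** We have $\log\det(e^{\theta Z}e^X)=\operatorname{tr}X$ and $\kappa e^{\theta Z}=-\gamma I+\theta Z$. Up to cubic errors,

$$\|e^{\theta Z}e^X\|^2=d+2\operatorname{tr}X+2\|S_1\|^2+2\|S_3\|^2,$$

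$$\kappa\operatorname{tr}(e^{\theta Z}e^X)=-\gamma d-\gamma\operatorname{tr}X-\theta\langle Z,X\rangle-\tfrac\gamma2\big(\|S_1\|^2-\|S_2\|^2+\|S_3\|^2\big)-\theta\langle S_1,S_2\rangle.$$

The linear terms in $\Phi_\lambda$ cancel. What remains is $\Phi_\lambda(e^{\theta Z}e^X)-\Phi_\lambda^0=\mathsf Q(X)+O(\|X\|^3)$, where

$$\mathsf Q(X)=\big(\tfrac{1+\gamma}2+b\big)\|S_1\|^2+\tfrac{1+\gamma}2\|S_2\|^2-\theta\langle S_1,S_2\rangle+b\|S_3\|^2.$$

This form is positive definite for small $\lambda$.

**The limit:** By (9), the family $V_\lambda\circ F_\lambda$ is equivalent to

$$f^\varepsilon_\lambda(Y)=\varepsilon^{-2}\big[\Phi_\lambda(G)-\Phi^0_\lambda+\kappa\langle\varepsilon H+\varepsilon^2K,G\rangle\big],\qquad G=\cos\theta\,I+\sin\theta\,Y.$$

Consider a sequence along which these values are bounded above. The function $\Phi_\lambda$ controls both $\rho(G)^2$ and $\|G\|^2$, so $G$ stays in a compact subset of $GL^+$. Its limit points minimize $\Phi_\lambda$. By Proposition 2, we may write $G=e^{\theta Z}e^X$ with $X\to0$ transversal.

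Since $H$ is symmetric and traceless, $\langle H,e^{\theta Z}\rangle=0$. Thus

$$f_\lambda^\varepsilon=\varepsilon^{-2}\Big[\mathsf Q(X)+\varepsilon\kappa\langle e^{-\theta Z}H,X\rangle+O(\|X\|^3+\varepsilon\|X\|^2)\Big]+\theta\langle K,Z\rangle+O(\|X\|).$$

Positive definiteness forces $X=\varepsilon\tilde X$ with $\tilde X$ bounded. Hence

$$f_\lambda^\varepsilon=\mathsf Q(\tilde X)+\kappa\langle e^{-\theta Z}H,\tilde X\rangle+\theta\langle K,Z\rangle+o(1).$$

Minimizing over transversal $\tilde X$ gives a limit family satisfying (G1). Choosing the minimizing $\tilde X$ gives (G2).

In the components of $\tilde X$, the linear term is

$$-\gamma\langle H_+,S_1\rangle-\theta\langle H_+,S_2\rangle+\kappa\langle e^{-\theta Z}H_-,S_3\rangle.$$

The limit is therefore $-\chi_+\|H_+\|^2-\chi_-\|H_-\|^2+\theta\langle K,Z\rangle$, with

$$\chi_-=\frac{\kappa^2}{4b},\qquad\chi_+=\frac12\begin{pmatrix}\gamma&\theta\end{pmatrix}\begin{pmatrix}1+\gamma+2b&-\theta\\-\theta&1+\gamma\end{pmatrix}^{-1}\begin{pmatrix}\gamma\\\theta\end{pmatrix}=O(\kappa).$$

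Now $\|H_-\|^2=\|H\|^2-\|H_+\|^2$ and $4\|H_+\|^2=\|HZ+ZH\|^2$. For small $\lambda$ we have $\chi_->\chi_+$, so the limit is equivalent to (6) with $\mu=4\theta/(\chi_--\chi_+)$. The factor and the constant in this equivalence are continuous in $\lambda$, so they can be applied to $f^\varepsilon$ as well. The expansion of $\mu$ follows from $\kappa=r^2\lambda^{-1}(1+O(\lambda))$. ∎

### 5.4 Proof of Proposition 4

**Scalar products from a matrix product:** An *array* is a real $n\times2n$ matrix. For a small $\alpha>0$, encode an array $x$ by

$$\hat x_{ij}=\alpha^{(j-2i)^2}x_{ij}.$$

Because $(j-2i)^2+(j-2k)^2=2(i-k)^2+2(j-i-k)^2$, we have

$$(\hat x\hat y^\top)_{ik}=\alpha^{2(i-k)^2}(x\star y)_{ik},\qquad(x\star y)_{ik}:=\sum_j\alpha^{2(j-i-k)^2}x_{ij}y_{kj}.\tag{11}$$

As $\alpha\downarrow0$, $(x\star y)_{ik}$ tends to the single product $x_{i,i+k}\,y_{k,i+k}$. This is the degeneration of [14].

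**Removing unused entries:** The *band* is the set of positions with $1\le j-i\le n$. Put $\zeta=\alpha^{4n^2+1}$ and $D=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^n)$. Split $\hat x=(X'\ \ X'')$ into two square blocks, and call $x$ *admissible* if

$$X'D+DX'^\top=0,\qquad DX''=X''^\top D.\tag{12}$$

These equations say exactly that

$$X'_{ii}=0,\qquad X'_{ij}=-\zeta^{i-j}X'_{ji}\ \ (i>j),\qquad X''_{ij}=\zeta^{j-i}X''_{ji}\ \ (i<j).$$

Thus the $n^2$ band entries of an admissible $x$ are free. Its other entries are linear functions of them, with coefficients $O(\alpha)$.

**The counter:** Number the pairs $(i,k)\in\{1,\dots,n\}^2$ by $l=(i-1)n+k$. We use three fixed arrays:

* $\mathbf 1$ has all entries equal to one;
* $e$ has a single nonzero entry, $e_{12}=1$;
* $g$ has $g_{i,i+k}=q^{2^l}$ and vanishes off the band.

Define a shift by $(\mathsf Sz)_{ij}=z_{i,j-1}+z_{i-1,j+n-2}$, where entries out of range are zero. For a sign $\sigma$, put $z_0=\frac{1+q}2+\frac{1-q}2\sigma$. Consider the following system for admissible arrays $x,y,z$:

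$$x\star\mathbf 1=\mathbf 1\star y,\qquad(x-g)\star(y-\mathbf 1)=0,\qquad z\star\mathbf 1=w\star y,\quad\text{where }w=\mathsf Sz+z_0e.\tag{13}$$

Use the free entries $x_l=x_{i,i+k}$, $y_l=y_{k,i+k}$ and $z_l=z_{i,i+k}$ as unknowns. As $\alpha\downarrow0$, the coefficients of (13) converge to those of

$$x_l=y_l,\qquad(x_l-q^{2^l})(y_l-1)=0,\qquad z_l=z_{l-1}y_l\qquad(1\le l\le n^2).\tag{14}$$

Counting both signs, (14) has exactly $N$ solutions, all nondegenerate. The final value $z_{n^2}$ takes each value $q^j$, $0\le j<N$, exactly once. The corresponding sign is $\sigma=(-1)^j$.

The solutions of (13) stay bounded as $\alpha\downarrow0$. Indeed, the first equation gives $y_l=x_l+o(1)|x|$. The second then gives $(x_l-q^{2^l})(x_l-1)=o(1)(1+|x|^2)$ for every $l$, which bounds $x$ and $y$. The third is linear in $z$, and its matrix is within $o(1)$ of a bounded unitriangular matrix.

By compactness and the implicit function theorem, (13) has exactly $N$ solutions for small $\alpha$, one near each solution of (14). Fix $\alpha$ so that the $j$-th solution satisfies $|z_{n^2}-q^j|<\tau$.

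**Encoding in an orthogonal matrix:** Translating an array acts on its encoding as $\hat z\mapsto P\hat zQ$ for fixed matrices $P,Q$. This holds because $(j-2i)^2-(j-2i-h)^2$ is affine in $(i,j)$ for fixed $h$. Hence $\hat w$ is the sum of $z_0\hat e$ and two terms of this form.

Stack $\hat x,\hat z,\hat w$ into a $3n\times2n$ matrix $\Pi$, and put $W=\Pi\hat y^\top$. By (11), equations (12) and (13) are affine matrix equations in $\sigma$, the blocks of $\Pi$, $W$ and $\hat y$, and their transposes.

Now require $U$ to have the block form

$$U=\begin{pmatrix}\sigma&0\\0&1\end{pmatrix}\oplus\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix},\qquad\Xi=\begin{pmatrix}\nu\Pi&\nu W&*&0\\\nu\hat y&-\nu I&0&*\\ *&*&*&*\end{pmatrix}.\tag{15}$$

Here $\nu>0$ is a constant. The block rows of $\Xi$ have sizes $3n,n,3n$, its block columns have sizes $2n,n,3n,n$, and starred blocks are unconstrained. We regard $\sigma,\Pi,W,\hat y$ as independent variables read off from $U$.

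If $U$ is orthogonal, then $\sigma=\pm1$, and orthogonality of the first two block rows of $\Xi$ forces $W=\Pi\hat y^\top$. Conversely, for small $\nu$, each of the $N$ solutions extends to an orthogonal $U$ of this form. To see this, choose the two upper starred blocks as square roots that make the first $4n$ rows of $\Xi$ orthonormal, and complete those rows to a basis.

Every requirement in (12), (13) and (15), including the definition of $w$, now has the form $\sum_kP_kUQ_k=\text{const}$. This uses that $\hat e$ has rank one and that both $\Xi$ and $\Xi^\top$ are blocks of $U$. The total number of terms is bounded independently of $n$.

Let $\phi$ be the sum of the squared residuals, with $U^\top$ replaced by $U$. It is an $m_0$-term quadratic for an absolute constant $m_0$. Let $\mathcal K_j$ be the set of its symmetric orthogonal zeros that encode the $j$-th solution. Finally, let $\psi(U)=z_{n^2}=z_{n,2n}$, which is a multiple of one entry of $U$. ∎

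### 5.5 Proof of Theorem 1

**Setup:** Put $m=m_0+2$, $c=1/(32(m+2))$, $n=\lfloor cd\rfloor$, $p=14n+2$ and $q=\beta^2$. Then $2p(m+2)\le d$. Take $\lambda_*\le\lambda_0$ so small that, for all $0<\lambda\le\lambda_*$,

$$\pi-\theta<\eta/2,\qquad\big|\log_q\big(\mu(\lambda)/(\mu_0\lambda^2)\big)\big|<\eta/2.$$

Let $\Lambda$ be the interval of values $\lambda_*\beta^{-u}$ with $0\le u\le N$. For $0\le j<N$, let $\Lambda_j$ be the subinterval with $j+\eta\le u\le j+1-\eta$. Set

$$s(\lambda)=\frac{1+q^{-1}}2\cdot\frac{\mu_0\lambda_*^2}{\mu(\lambda)}.$$

For $\lambda\in\Lambda_j$, the number $s(\lambda)$ lies strictly between $\frac12(q^{j-1}+q^j)$ and $\frac12(q^j+q^{j+1})$. Apply Proposition 4 with $\tau$ so small that

$$\max_{\mathcal K_j}|\psi-s(\lambda)|<\min_{\mathcal K_i}|\psi-s(\lambda)|\qquad(\lambda\in\Lambda_j,\ i\ne j).\tag{16}$$

Let

$$H=\bigoplus_{k=0}^{m+1}(k+1)\begin{pmatrix}I_p&0\\0&-I_p\end{pmatrix}\ \oplus\ 0,$$

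where the zero block has the remaining even dimension, possibly zero. The set $\mathcal Z_H=\{Z\in\mathcal Z:HZ+ZH=0\}$ consists of the matrices

$$Z=Z_0\oplus\dots\oplus Z_{m+1}\oplus Z',\qquad Z_k=\begin{pmatrix}0&-U_k^\top\\U_k&0\end{pmatrix},$$

where $U_k\in O(p)$ and $Z'$ is a complex structure on $\ker H$. Fix one such structure $Z'_0$. Identify $U\in O(p)$ with the point of $\mathcal Z_H$ given by

$$U_0=\dots=U_m=U,\qquad U_{m+1}=I,\qquad Z'=Z_0'.$$

In this way $\mathcal K_j\subset O(p)\subset\mathcal Z_H\subset\mathcal Z\subset M_d$. The entry $(U_0)_{11}$ is an off-diagonal entry of $Z$. Relabel the coordinates so that it is the $(2,1)$ entry. It equals $(-1)^j$ on $\mathcal K_j$.

By (2) and (3), the weights of a critical point with $F=F_\lambda(Y)$ are given by a continuous function of $(t,\lambda,Y,R)$. This function equals $aI+\theta Y$ when $Y\in\mathcal Z$ and $R=-rI$. By compactness, we can choose disjoint bounded open sets $\mathcal O_j\supset\mathcal K_j$ in $M_d$, with $(-1)^jY_{21}>0$ on $\mathcal O_j$, and a radius $\eta'\le\eta$ with the following property. For $\lambda\in\Lambda$ and $\|R+rI\|<\eta'$, every critical point with $F\in F_\lambda(\mathcal O_j)$ satisfies

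$$\sup_t|(A_t)_{21}-(-1)^j\pi|<\eta.\tag{17}$$

Call a family $f$ *good* if, for every $j$,

$$\inf_{\mathcal O_j}f_\lambda<\inf_{M_d\setminus\bigcup_i\mathcal O_i}f_\lambda\quad(\lambda\in\Lambda),\qquad\inf_{\mathcal O_j}f_\lambda<\inf_{M_d\setminus\mathcal O_j}f_\lambda\quad(\lambda\in\Lambda_j).\tag{18}$$

A family equivalent to a good family is good.

**Lemma 5.1.** *If $f^\varepsilon$ converges to a good family $g$, then $f^\varepsilon$ is good for all small $\varepsilon$.*

*Proof.* Each of the finitely many conditions (18) compares an open set $\mathcal O$ with a closed set $\mathcal C$, for $\lambda$ in a compact set. Suppose one of them fails along $\varepsilon_\nu\downarrow0$ and $\lambda_\nu\to\lambda$. Then (G2) gives

$$\limsup_\nu\inf_{\mathcal C}f^{\varepsilon_\nu}_{\lambda_\nu}\le\limsup_\nu\inf_{\mathcal O}f^{\varepsilon_\nu}_{\lambda_\nu}\le\inf_{\mathcal O}g_\lambda<\infty.$$

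Applying (G1) to near-minimizers in $\mathcal C$ yields $Y\in\mathcal C$ with $g_\lambda(Y)\le\inf_{\mathcal O}g_\lambda$. This contradicts the goodness of $g$. ∎

The lemma applies in particular to penalties. Let $f_\lambda$ and $h_\lambda\ge0$ be jointly continuous on a compact domain, and suppose the zero set of $h_\lambda$ does not depend on $\lambda$. Then $f_\lambda+\varepsilon^{-2}h_\lambda$ converges to the restriction of $f_\lambda$ to that zero set.

In each step below, a new $\varepsilon$ is chosen small and then fixed.

**Step 1: a good family on $O(p)$.** By (16), the family $\psi^2-2s(\lambda)\psi$ on $\bigcup_j\mathcal K_j$ is good. Adding a large multiple of $\phi$ gives a good family on the symmetric orthogonal matrices. Adding next a large multiple of $p-\operatorname{tr}U^2=\frac12\|U-U^\top\|^2$ gives a good family on $O(p)$.

Both $\psi^2$ and $\operatorname{tr}U^2$ are one-term quadratics. Up to a constant, the resulting family is therefore

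$$\sum_{k=1}^m\operatorname{tr}(P_kUQ_kU)+\operatorname{tr}(P_{m+1}U)+\mu^{-1}\ell(U),$$

where $\ell$ is linear and only $\mu$ depends on $\lambda$.

**Step 2: a good family on $\mathcal Z_H$.** Another penalty gives the good family

$$\begin{aligned}&\sum_{k=1}^m\Big[\operatorname{tr}(P_kU_0Q_kU_k)+\varepsilon^{-2}\|U_k-U_0\|^2\Big]+\operatorname{tr}(P_{m+1}U_0U_{m+1})\\&\qquad+\mu^{-1}\Big[\ell(U_0)+\varepsilon^{-2}\|U_{m+1}-I\|^2+\varepsilon^{-2}\|Z'-Z_0'\|^2\Big].\end{aligned}\tag{19}$$

On $\mathcal Z_H$, the last bracket equals $\langle B,Z\rangle+\text{const}$ for a skew matrix $B$.

Define a skew matrix $\Gamma$ whose only nonzero blocks are

$$\Gamma_{0k}=\begin{pmatrix}\varepsilon^{-1}I&Q_k\\\frac12P_k^\top&\varepsilon^{-1}I\end{pmatrix}\ \ (1\le k\le m),\qquad\Gamma_{0,m+1}=\begin{pmatrix}0&I\\\frac12P_{m+1}^\top&0\end{pmatrix},\qquad\Gamma_{k0}=-\Gamma_{0k}^\top.$$

On $\mathcal Z_H$ we have

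$$\tfrac14\|\Gamma Z-Z\Gamma\|^2=\text{const}-\sum_{k=1}^{m+1}\langle\Gamma_{0k}Z_k,Z_0\Gamma_{0k}\rangle.$$

For $k\le m$, block multiplication gives

$$-\langle\Gamma_{0k}Z_k,Z_0\Gamma_{0k}\rangle=\operatorname{tr}(P_kU_0Q_kU_k)-2\varepsilon^{-2}\langle U_k,U_0\rangle.$$

For $k=m+1$ it gives $\operatorname{tr}(P_{m+1}U_0U_{m+1})$. Thus (19) is equivalent to

$$\tfrac14\|\Gamma Z-Z\Gamma\|^2+\mu^{-1}\langle B,Z\rangle,\qquad Z\in\mathcal Z_H.\tag{20}$$

**Step 3: a good family on $\mathcal Z$.** Let $\mathsf D$ be the self-adjoint operator $X\mapsto HX+XH$. We claim that

$$\big\|(\varepsilon\mu)^{-1}\mathsf DZ-\Gamma\big\|^2+\mu^{-1}\langle B,Z\rangle,\qquad Z\in\mathcal Z,\tag{21}$$

converges to (20).

For (G1), bounded values force $\mathsf DZ\to0$, so limit points lie in $\mathcal Z_H$. Moreover, $\mathsf DZ$ commutes with $Z$ for every $Z\in\mathcal Z$. The first term of (21) is therefore at least $\|\Gamma_-\|^2=\frac14\|\Gamma Z-Z\Gamma\|^2$.

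For (G2), fix $Z\in\mathcal Z_H$. The matrix $\Gamma$ only connects eigenspaces of $H$ whose eigenvalues have different absolute values. Hence $\Gamma=\mathsf DM$ for a skew matrix $M$. Since $H$ anticommutes with $Z$, the operator $\mathsf D$ exchanges the commuting and anticommuting parts. In particular, $\mathsf D(M_-)=\Gamma_+$.

The matrix $M_-$ is tangent to $\mathcal Z$ at $Z$, so $\mathcal Z$ contains points $Z+\varepsilon\mu M_-+O(\varepsilon^2)$. At these points the first term of (21) tends to $\|\Gamma_+-\Gamma\|^2=\|\Gamma_-\|^2$. This proves the claim.

By Lemma 5.1, (21) is good for small $\varepsilon$. Multiplying it by $(\varepsilon\mu)^2$ shows that it is equivalent to (6), with

$$K=-2\varepsilon\,\mathsf D\Gamma+\varepsilon^2B.$$

This skew matrix does not depend on $\lambda$.

**Step 4: the target.** All eigenspaces of $H$ have even dimension. Perturb $K$ slightly among skew matrices so that its compression to each eigenspace is invertible. The family (6) stays good. Proposition 3 and Lemma 5.1 now show that $V_\lambda\circ F_\lambda$ is good for the target $R_\varepsilon$, once $\varepsilon$ is small.

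By first-order perturbation theory [18, Chapter II], the eigenvalues of $H+\varepsilon K$ have the form $h+\varepsilon\xi+o(\varepsilon)$. Here $h$ is an eigenvalue of $H$, and $\xi$ is an eigenvalue of the corresponding compression of $K$. Each $\xi$ is nonzero and purely imaginary. We can therefore fix $\varepsilon$ so that $R_\varepsilon$ also has no real eigenvalue and satisfies $\|R_\varepsilon+rI\|<\eta'$.

These properties persist on a neighborhood of $R_\varepsilon$. For goodness, this follows from Lemma 5.1, since the reduced cost is jointly continuous and $\rho$ has compact sublevel sets. Let $\mathcal R$ consist of the matrices in this neighborhood that have distinct eigenvalues.

**Step 5: the assertions.** Let $R\in\mathcal R$. By (18), every global minimizer has $F\in F_\lambda(\mathcal O_i)$ for some $i$, and $i=j$ when $\lambda\in\Lambda_j$. Together with (17), this proves (i) and (ii).

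The function $V_\lambda\circ F_\lambda$ attains its minimum over the closure of each $\mathcal O_j$. The boundary of $\mathcal O_j$ is disjoint from $\bigcup_i\mathcal O_i$, so (18) places this minimum inside $\mathcal O_j$. This gives $N$ distinct local minimizers of $V_\lambda$, and (iii) follows. ∎

### 5.6 Proof of Corollary 1

Let $V^L_\lambda(F)$ be the least depth-$L$ cost among weights with product $F$. It suffices to show that $V^L_\lambda\circ F_\lambda$ converges to $V_\lambda\circ F_\lambda$ as $1/L\downarrow0$. Lemma 5.1 then gives (18), and $F_{21}=e^a\sin\theta\,Y_{21}$ has sign $(-1)^j$ for $Y\in\mathcal O_j$.

For (G1), a bounded cost bounds $L^{-1}\sum_l\|A_l\|^2$. The corresponding piecewise constant weights have the same regularization cost. Their end-to-end map $\tilde F=e^{A_L/L}\cdots e^{A_1/L}$ satisfies

$$\|\tilde F-F\|\le e^{\sum_l\|A_l\|/L}\,L^{-2}\sum_l\|A_l\|^2=O(1/L).$$

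Hence $V_\lambda(\tilde F)\le V_\lambda^L(F)+o(1)$. Since $\rho(\tilde F)$ is bounded, (G1) follows. For (G2), take the Euler discretization of a shortest geodesic. ∎

### 5.7 Proof of Theorem 2

We use Khovanskii's bound in the following form [15], [16, Section 3]. Consider finitely many equations on $\mathbb R^k$, each polynomial in the coordinates and in a common Pfaffian chain of length $l$ on $\mathbb R^k$. If the degrees of the equations and of the chain are at most $D$, their solution set has at most

$$2^{l^2}c_D^{\,k}(c_Dk)^l\tag{22}$$

connected components, where $c_D$ depends only on $D$. We also use that a real-analytic set is a countable union of connected analytic submanifolds.

**Frequencies of a minimizer:** Let $C$ describe a global minimizer, and let $F=Qe^S$ be the polar decomposition of its map. Choose a skew logarithm $W$ of $Q$ with $\|W\|^2\le\pi^2d$. The path $e^{tW}e^{tS}$ has weights $W+e^{tW}Se^{-tW}$. Therefore

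$$\|C\|^2=\rho(F)^2\le\pi^2d+\|S\|^2.$$

By (8) and (2), $\|S\|\le\|\frac12(C+C^\top)\|$. It follows that $\|\Omega\|\le\pi\sqrt d$. All eigenvalues of $C^\top$ and $2\Omega$ thus have imaginary parts of absolute value at most $2\pi\sqrt d$.

**Pairs of critical points:** Consider tuples $(\lambda,R,C,C')$, with $\lambda>0$, such that $C$ and $C'$ both solve (3) and have equal cost. The gradient of (1) in $A$ vanishes at both points. Differentiating the equality of costs along any smooth curve of such tuples therefore gives

$$\tfrac12\big(\|C\|^2-\|C'\|^2\big)\,d\lambda=\big\langle(F-F')\Sigma,\,dR\big\rangle.\tag{23}$$

**Proof of (i):** Fix $R$ and $\Sigma$, and consider such pairs with $\|C\|\ne\|C'\|$. Write each of the four matrices $C^\top,2\Omega,C'^\top,2\Omega'$ in complex Jordan form $P(\Delta+M)P^{-1}$. Here $M$ is a zero-one superdiagonal matrix that commutes with the diagonal matrix $\Delta$. For global minimizers, the frequency bound lets us write

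$$\Delta_{jj}=u_j+i(\pi k_j+2\arctan v_j),\qquad u_j,v_j\in\mathbb R,\quad k_j\in\mathbb Z,\quad|k_j|\le2\sqrt d+1.$$

The matrix exponential is then $Pe^\Delta e^MP^{-1}$, and

$$e^{\Delta_{jj}}=(-1)^{k_j}e^{u_j}\frac{(1+iv_j)^2}{1+v_j^2}.$$

There are $2^{O(d\log(2d))}$ choices for the four matrices $M$ and the integers $k_j$. Fix one choice, so that each $e^M$ is a constant matrix.

Take as unknowns $\lambda,C,C'$, the numbers $u_j,v_j$, and the real and imaginary parts of each $P$ and $P^{-1}$. Two further unknowns $s,s'$ express the strict conditions through $\lambda s^2=1$ and $s'(\|C\|^2-\|C'\|^2)=1$. This makes $O(d^2)$ real unknowns.

The inverse, commutation and Jordan relations, both characteristic equations, and the equality of costs are polynomials of bounded degree in these unknowns and in

$$e^{u_j},\qquad(1+v_j^2)^{-1},\qquad\arctan v_j.$$

These functions form a Pfaffian chain of length $12d$ and bounded degree. By (22), the solution set has $2^{O(d^2)}$ components.

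By (23) with $dR=0$, the coordinate $\lambda$ is constant on every connected analytic submanifold of this set. It thus takes only countably many values, and so it is constant on each component. Summing over the discrete choices proves (i).

**Proof of (ii):** Now let $R$ vary, and consider the tuples with $\|C\|=\|C'\|$ and $C\ne C'$. They form an analytic subset of an open set. By (3), $F\ne F'$, and hence $(F-F')\Sigma\ne0$.

Equation (23) shows that, on any analytic submanifold of this set, the projection to $R$ is nowhere a submersion. By Sard's theorem, the projection of the whole set has measure zero.

For every other $R$, distinct global minimizers at the same $\lambda$ have different norms. The minimizer is therefore unique outside the finite set in (i). Its matrix $C$ is locally bounded in $\lambda$, and limits of minimizers are minimizers. Uniqueness then implies continuity. ∎
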